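# Second-Order Policy Transfer in Curriculum Reinforcement Learning via Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal-transport curricula train an agent on task distributions along a Wasserstein geodesic. Huang et al. (2022) showed that the loss from carrying an optimal policy to the next stage is at most linear in the distance between stages. Their result covers deterministic environments whose context sets only the initial state. We prove superlinear bounds, and let the context act smoothly on the dynamics and the reward as well. If one of two stages has a regular density, the loss is $O(\mathcal W_p^{2p/(p+1)})$, which is quadratic for $p=\infty$. No margin condition or regularization is needed, and the bound is optimal up to a universal constant in every parameter, including the dimension. Along a geodesic, no density is needed either: a single change of time makes the square root of every policy's suboptimality Lipschitz. A step-halving rule then reaches the target with $O(\varepsilon^{-1/2})$ calls to a local learner, and this order is optimal.

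## 1 Introduction

Reinforcement learning (RL) agents often fail on a hard task that they could master after practising easier ones. A point mass that must pass through a narrow gate, for instance, may learn with a wide gate that is slowly closed. Curriculum RL formalizes this as a sequence of task distributions $\rho_0,\dots,\rho_K$ leading from a source $\mu$ to a target $\nu$.

The GRADIENT algorithm of Huang et al. [1] places these stages on a Wasserstein geodesic with a constant step $\Delta\alpha$. Their main theorem and its corollary state that the stagewise optimal policies satisfy

$$V^{\pi_{k+1}^\star}(\rho_{k+1})-V^{\pi_k^\star}(\rho_{k+1})\le m\,\mathcal W_{d^\star}(\rho_k,\rho_{k+1})= m\,\Delta\alpha\,\mathcal W_{d^\star}(\mu,\nu).\tag{1}$$

Here $d^\star$ is an on-policy bisimulation distance and $m$ depends on the problem.

This guarantee has three restrictions. First, the context may change only the initial state, so the gate example is excluded. Lifting this restriction is proposed as future work in [1]. Second, each stage must be solved exactly. Third, the bound is of first order. Its sum over the stages does not depend on $K$, so it gives no evidence that a finer curriculum loses less in total.

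We address all three. The underlying observation is that a first-order loss occurs only where the optimal policy switches abruptly. Such switches are kinks of the optimal value, and convexity limits their total size. Our contributions are the following.

1. **A superlinear bound between arbitrary stages** (Theorem 4.1). It allows stochastic, context-dependent dynamics and rewards, and applies to every policy. For bounded densities on a convex body, it gives the rate $\Delta\alpha^2$ in place of $\Delta\alpha$.
2. **Second-order bounds along a path** (Theorem 4.2). With constant steps, the *sum* of all losses is $O(\Delta\alpha)$. With adapted steps, *each* loss is $O(1/K^2)$. These bounds also cover the setting of [1] (Corollary 4.2.1).
3. **Matching lower bounds** for both theorems (Section 5).

## 2 Related Work

**Theory of curriculum RL.** Optimal-transport curricula are developed in [1, 2], and [1] draws on gradual domain adaptation [3]. Li et al. [4] study the sample complexity of entropy-regularized curricula in which only the reward changes. Adamczyk et al. [5] obtain a quadratic adaptation cost for maximum-entropy RL with varying rewards. Theirs is a leading-order approximation from linear response theory.

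**Policy transfer between MDPs.** Bounds based on the simulation lemma [6, 7] or on generalized bisimulation [8] allow different dynamics, but are linear in the distance between tasks. That order is unavoidable for a single pair of tasks (Theorem 5.2(ii)). Our gain comes from averaging over a stage or from choosing the schedule.

**Solution paths.** Giesen et al. [9] showed that concavely parameterized problems have $\varepsilon$-approximate solution paths of size $\Theta(\varepsilon^{-1/2})$, and Rote [10] analyzed bisection for approximating convex functions. The exponent in Theorem 4.2(c) and the style of counting come from this line of work. Theorem 4.2(b) is stronger than a bound on path size, since one parameterization controls all policies at all accuracies. It builds on Glaeser's inequality for square roots; see Ghisi and Gobbino [11].

**Fast rates and convex functions.** The exponent $2p/(p+1)$ appears in plug-in classification under an assumed margin condition [12]. We assume no margin, and the policy class may be infinite. Our split into short and long moves follows Carlier, Delalande and Mérigot [13]. So does the use of an integrated Laplacian to control the kinks of a convex function, although their constants are exponential in the dimension. Related oscillation estimates, including ones for densities of bounded variation, appear in [14, 15]. Gaussian smoothing of convex potentials is standard in online learning [16].

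## 3 Preliminary

### 3.1 Contextual Markov Decision Process

A contextual MDP (CMDP) assigns to each context $c\in\mathcal C$ an initial law $p_0(\cdot|c)$, a kernel $P(\cdot|s,a,c)$ and a reward $R(s,a,c)$. As in [1], the discount is $\gamma$ and rewards lie in $[0,1-\gamma]$. The return $V^\pi(c)$ of a policy $\pi$ therefore lies in $[0,1]$. We write $V^\pi(\rho)=\int V^\pi d\rho$. All random quantities are assumed measurable.

### 3.2 Optimal Transport

For a ground metric $d$, let $\mathcal W_d$ be the 1-Wasserstein distance. On $\mathbb R^n$, let $\mathcal W_p$ be the minimum of $\|X-Y\|_{L^p}$ over couplings $(X,Y)$. If $(X_0,X_1)$ is $\mathcal W_2$-optimal for $(\mu,\nu)$, the laws $\nu_\alpha$ of $X_\alpha=(1-\alpha)X_0+\alpha X_1$ form McCann's geodesic [17].

We measure the regularity of a probability measure $\zeta$ on $\mathbb R^n$ by

$$I(\zeta)=\sup\Big\{\int\operatorname{div}\xi\,d\zeta:\ \xi\in C^1(\mathbb R^n;\mathbb R^n),\ |\xi|\le1,\ D\xi\text{ bounded}\Big\}.$$

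This is the total variation $\int|\nabla\zeta|$ of its density. It is at most $\sqrt n/\sigma$ for $N(x,\sigma^2\mathrm{Id})$, and it equals perimeter divided by volume for a uniform law.

## 4 Second-Order Transfer along a Curriculum

Section 4.1 defines the transfer loss and Section 4.2 gives the assumptions. Section 4.3 presents the scheduling rule, and Section 4.4 states the guarantees.

### 4.1 Problem Formulation

Fix a policy class $\Pi$. The *regret* on a task and the *gap* on a stage are

$$g(c,\pi)=\sup_{\pi'\in\Pi}V^{\pi'}(c)-V^\pi(c),\qquad G(\rho,\pi)=\sup_{\pi'\in\Pi}V^{\pi'}(\rho)-V^\pi(\rho).$$

The left side of (1) is $G(\rho_{k+1},\pi_k^\star)$, and $G(\rho,\pi)\le\mathbb E_{c\sim\rho}\,g(c,\pi)$.

A *transfer* is a random triple $(X,Y,\pi)$ with $X\sim\rho_k$, $Y\sim\rho_{k+1}$ and $\pi\in\Pi$, with any dependence among the three. There are two main cases.

* **Direct transfer.** The policy $\pi$ is fixed and is reused unchanged.
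* **Transported transfer.** The agent has a policy $\pi_x$ for each old task $x$. On a new task $Y$, it draws the matched task $X$ and runs $\pi_X$. For a context-conditioned policy, this means supplying $X$ as the context input. Couplings are used similarly in domain adaptation [18].

### 4.2 Contextual Smoothness

**Assumption 4.1 (Smooth contexts).** The set $\mathcal C\subseteq\mathbb R^n$ is closed and convex with nonempty interior. There are $L>0$ and $\beta\ge0$ such that, for all $\pi\in\Pi$, we have $|\nabla V^\pi|\le L$ and $\nabla V^\pi$ is $\beta$-Lipschitz on $\mathcal C$.

The assumption concerns fixed policies only. The optimal value may have kinks, and the optimal policy may jump.

**Proposition 4.1.** Assumption 4.1 holds in each of the following cases.

(i) States and actions are finite, and $\Pi$ consists of the stationary policies that ignore the context. The maps $R/(1-\gamma)$, $P$ and $p_0$ are $C^2$ in $c$. Their first and second derivatives in unit directions are bounded by $a_1$ and $a_2$, in $\ell_1$ for distributions. With $H=1/(1-\gamma)$, one can take $L=2a_1H$ and $\beta=2a_2H+4a_1^2H^2$.

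(ii) The CMDP on $\mathbb R^n$ and the class $\Pi$ are arbitrary, and the task $c$ is run at the context $c+\sigma Z$, with $Z$ standard Gaussian. One can take $L=1/\sigma$ and $\beta=1/\sigma^2$.

In (i), $\Pi$ contains an optimal policy for each task, so $g$ is the regret against all policies. Case (ii) permits sparse rewards and discontinuous dynamics.

For a given path, we need smoothness only along that path, and $\mathcal C$ may be any space.

**Assumption 4.2 (Smooth path).** For all $\pi\in\Pi$, the function $\alpha\mapsto V^\pi(\nu_\alpha)$ on $[0,1]$ has a $\beta_0$-Lipschitz derivative of absolute value at most $L_0$. We set $B=6L_0+\beta_0>0$ and $G(\alpha,\pi)=G(\nu_\alpha,\pi)$.

Under Assumption 4.1, differentiating $\mathbb EV^\pi(X_\alpha)$ shows that McCann's geodesic qualifies, with

$$B=6L\,\mathcal W_2(\mu,\nu)+\beta\,\mathcal W_2(\mu,\nu)^2.$$

### 4.3 Algorithm

The motivation for (1) is that training succeeds from a good warm start. We model this by a *local learner* $\mathtt{Train}(\alpha,\pi)$. It returns either FAIL or a policy $\pi'\in\Pi$ with $G(\alpha,\pi')\le\varepsilon$, and it does not fail when $G(\alpha,\pi)\le3\varepsilon$. Adaptive steps are left open in [1]. The following rule chooses them without knowing $B$.

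> **Algorithm 1:** $\mathtt{Advance}(a,b,\pi)$
>
> 1. Call $\mathtt{Train}(b,\pi)$. If it returns a policy, return that policy.
> 2. Otherwise set $\pi'\leftarrow\mathtt{Advance}(a,\frac{a+b}2,\pi)$.
> 3. Return $\mathtt{Advance}(\frac{a+b}2,b,\pi')$.

### 4.4 Theoretical Analysis

Our results answer the following question.

*How quickly can the suboptimality of a policy change as the stage moves?*

**Theorem 4.1.** Suppose Assumption 4.1 holds, and that at least one of $\rho_k,\rho_{k+1}$ is bounded above by $\kappa\zeta$ for a probability measure $\zeta$ with $I(\zeta)<\infty$. For $p\in[1,\infty]$ and $w>0$, put

$$M=\kappa\big(3L\,I(\zeta)+n\beta\big),\qquad \Phi=Lw\Big(\frac{Mw}{L}\Big)^{\frac{p-1}{p+1}},$$

so that $\Phi=Mw^2$ when $p=\infty$. Then every transfer with $\|X-Y\|_{L^p}\le w$ satisfies

$$\Big|\sqrt{\mathbb E\,g(Y,\pi)}-\sqrt{\mathbb E\,g(X,\pi)}\Big|\le\sqrt{12\,\Phi}.$$

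In particular, if the coupling is optimal and $\pi$ is optimal for the old task $X$, then

$$\mathbb E\,g(Y,\pi)\le12\,L^{\frac2{p+1}}M^{\frac{p-1}{p+1}}\,\mathcal W_p(\rho_k,\rho_{k+1})^{\frac{2p}{p+1}}.$$

The exponent is $1$ for $p=1$, $4/3$ for $p=2$, and $2$ for $p=\infty$. The other stage may be singular, such as a set of particles or a law on a curve.

**Corollary 4.1.1.** Suppose Assumption 4.1 holds with $\mathcal C$ of finite diameter $D$. Let $\zeta$ be uniform on $\mathcal C$ and let $\mu,\nu\le\kappa\zeta$. On McCann's geodesic, every step and every fixed or random $\pi\in\Pi$ satisfy

$$\sqrt{\mathbb E\,g(X_{\alpha+\Delta\alpha},\pi)}\le\sqrt{\mathbb E\,g(X_\alpha,\pi)}+\sqrt{12M}\,D\,\Delta\alpha .$$

Thus a policy with no regret on one stage loses at most $12MD^2\Delta\alpha^2$ on the next.

The next theorem requires no density.

**Theorem 4.2.** Under Assumption 4.2, the following hold.

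(a) *Constant steps.* For points $\alpha_0<\dots<\alpha_K$ in $[0,1]$ with spacing $\Delta\alpha$, and any $\pi_k\in\Pi$,

$$\sum_{k<K}G(\alpha_{k+1},\pi_k)\le2\sum_{k<K}G(\alpha_k,\pi_k)+B\,\Delta\alpha.$$

(b) *One schedule for all policies.* There is an increasing homeomorphism $\tau$ of $[0,1]$ such that

$$\Big|\sqrt{G(\tau(t),\pi)}-\sqrt{G(\tau(t'),\pi)}\Big|\le5\sqrt B\,|t-t'|\qquad\text{for all }\pi\in\Pi\text{ and }t,t'\in[0,1].$$

Hence, for every $K$, the stages $\rho_k=\nu_{\tau(k/K)}$ satisfy

$$V^{\pi_{k+1}^\star}(\rho_{k+1})-V^{\pi_k^\star}(\rho_{k+1})\le 25B/K^2.$$

(c) *Adaptive steps.* If $G(0,\pi_0)\le\varepsilon$, then $\mathtt{Advance}(0,1,\pi_0)$ returns a policy with $G(1,\pi)\le\varepsilon$ after at most $1+8\sqrt{B/\varepsilon}$ calls to the learner.

We now return to discrete contexts. Moving mass along shortest paths in a maze gives a geodesic that is piecewise linear in the probability simplex.

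**Corollary 4.2.1.** Let $(\mathcal C,d)$ be a finite metric space with $|V^\pi(c)-V^\pi(c')|\le d(c,c')$ for all $\pi\in\Pi$. Then

$$G(\rho',\pi)\le G(\rho,\pi)+2\,\mathcal W_d(\rho,\rho').$$

Consider a constant-speed geodesic with $J$ linear pieces and length $W=\mathcal W_d(\mu,\nu)>0$. Constant steps give

$$\sum_kG(\rho_{k+1},\pi_k^\star)\le8JW\Delta\alpha,$$

and $K$ suitably placed steps give $\max_kG(\rho_{k+1},\pi_k^\star)\le150JW/K^2$.

**Remark 4.1.** In [1], $d^\star$ is taken to be a metric whose nonzero values are at least $1$. Since returns lie in $[0,1]$, Corollary 4.2.1 applies there with $d=d^\star$. Its first, elementary, claim gives (1) with $m=2$, without the determinism, random-walk and closeness hypotheses of [1]. The other two claims each gain a factor of order $K/J$ over (1).

The proofs are in Appendix A.

## 5 Lower Bounds

The proofs of the two theorems in this section are in Appendix B.

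### 5.1 Can Theorem 4.1 Be Improved?

On $\mathbb R^n$, a $[0,1]$-valued function with $\beta$-Lipschitz gradient has gradient norm at most $\sqrt\beta$. We may therefore assume $L^2\le\beta$. Moreover, $\Phi\le Lw$ throughout the range $w\le L/M$. On this whole range, only the universal constant can be improved.

**Theorem 5.1.** Let $n\ge1$, $p\in[1,\infty]$, $0<L^2\le\beta$ and $I>0$. Put $M=3LI+n\beta$ and let $0<w\le L/M$. There are a CMDP on $\mathbb R^n$ satisfying Assumption 4.1 and a transfer such that

$$I(\rho_k)\le I,\qquad\|X-Y\|_{L^p}\le w,\qquad g(X,\pi)=0,\qquad\mathbb E\,g(Y,\pi)\ge\Phi/3000.$$

### 5.2 Does the Schedule Need to Adapt?

**Theorem 5.2.** Let $\mathcal C=[0,1]$, $\nu_\alpha=\delta_\alpha$ and $0<L\le1$. Consider CMDPs satisfying Assumption 4.2 with $L_0=L$ and $\beta_0=0$.

(i) In one such CMDP, every $K$-step schedule from $0$ to $1$ has $\sum_kG(\rho_{k+1},\pi_k^\star)\ge L/(2K)$. Some gap is therefore at least $L/(2K^2)$. There is also a local learner that forces at least $\sqrt{L/(6\varepsilon)}-1$ calls from any scheduler whose warm starts are $\pi_0^\star$ or earlier outputs.

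(ii) For each $K$-step schedule fixed in advance, some such CMDP has a gap of at least $L/(4K)$.

Thus all three rates in Theorem 4.2 are optimal. Part (ii) shows that $\tau$ must depend on the CMDP, and that Theorem 4.1 needs some hypothesis on the stages.

### 5.3 Is the On-Policy Distance Enough by Itself?

It is not. Take two start states $s,t$ and two actions. Action 1 at $s$ and action 2 at $t$ lead to an absorbing state with reward $1-\gamma$. The other choices lead to a second absorbing state, and all remaining rewards are zero.

The optimal policy behaves identically from $s$ and $t$, so $d^\star(s,t)=0$. Yet a policy that is optimal from $s$ and uniform at $t$ loses $\gamma/2$ from $t$. Hence (1) fails without further hypotheses, which is why our assumptions constrain every policy in $\Pi$.

## 6 Conclusion and Limitation

We determined the order of the transfer loss in optimal-transport curricula for smooth CMDPs. It is $\mathcal W_p^{2p/(p+1)}$ between stages when one has a regular density, and $1/K^2$ per step along a well-timed geodesic.

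Three limitations remain. First, Theorem 4.1 uses Euclidean contexts, so other geometries are covered only by Theorem 4.2. Second, Theorem 4.2(c) counts calls to a learner that can detect its own failure. It does not bound the number of samples. Third, as with (1), a gap averaged over a stage does not rank different paths, since the mixture $(1-\alpha)\mu+\alpha\nu$ also satisfies Assumption 4.2. For a guarantee on each individual task, Theorem 4.2(b) should be applied to each particle's own segment.

## A Proof of Theorems 4.1 and 4.2

Appendix A.1 states two lemmas. Appendices A.2–A.4 derive the theorems and corollaries from them. Appendix A.5 proves the lemmas and Proposition 4.1.

### A.1 Notation and preliminaries

For $A,A'\ge0$,

$$\inf_{\delta>0}\big[(1+\delta)A+(1+1/\delta)A'\big]=\big(\sqrt A+\sqrt{A'}\big)^2.\tag{2}$$

For a convex $u:\mathbb R^n\to\mathbb R$, define

$$\omega(x,r)=\sup_{|h|\le r}\big[u(x+h)+u(x-h)-2u(x)\big]\ge0.$$

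The bracket is even and convex in $h$, so it is nondecreasing along rays. In dimension one, the supremum is therefore attained at $h=r$.

The first lemma shows that one convex function controls the regrets of all policies.

**Lemma A.1.** Under Assumption 4.1, there is a $3L$-Lipschitz $f:\mathbb R^n\to\mathbb R$ such that $u=f+\frac\beta2|\cdot|^2$ is convex and the following holds. For all $\pi\in\Pi$, $x,y\in\mathcal C$ and $\delta>0$, with $z=x-(y-x)/\delta$,

$$g(y,\pi)\le(1+\delta)g(x,\pi)+T,\qquad T:=u(y)+\delta u(z)-(1+\delta)u(x).\tag{3}$$

Moreover, if $|y-x|\le r$, then

$$T\le\omega(x,r)+\delta\,\omega(x,r/\delta)\qquad\text{and}\qquad T\le\delta\,\omega\big(y,(1+1/\delta)r\big).\tag{4}$$

The proof uses only the stated bounds on the functions $V^\pi$. The lemma therefore also applies to the functions $\alpha\mapsto V^\pi(\nu_\alpha)$ on $[0,1]$, with $(G,L_0,\beta_0)$ in place of $(g,L,\beta)$.

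**Lemma A.2.** For this $u$, every probability measure $\zeta$ and every $r>0$,

$$\int\omega(x,r)\,d\zeta(x)\le2\big(3L\,I(\zeta)+n\beta\big)r^2.$$

### A.2 Proof of Theorem 4.1

**Step 1: long moves.** Let $\ell=|Y-X|$. For $p<\infty$, put $r=(Lw^p/M)^{1/(p+1)}$, so that

$$Mr^2=Lw^pr^{1-p}=\Phi.$$

Each $g(\cdot,\pi)$ is $2L$-Lipschitz, so $g(Y,\pi)\le g(X,\pi)+2L\ell$. The excess on long moves satisfies

$$\mathbb E\big[2L\ell\,\mathbf 1_{\ell>r}\big]\le2Lw^pr^{1-p}=2\Phi.$$

For $p=\infty$, put $r=w$. Then $Mr^2=\Phi$ again, and there are no long moves.

**Step 2: short moves.** On $\{\ell\le r\}$, apply (3). If $\rho_k\le\kappa\zeta$, the first bound in (4) and Lemma A.2 give

$$\mathbb E[T\mathbf 1_{\ell\le r}]\le2\Phi(1+1/\delta).$$

If instead $\rho_{k+1}\le\kappa\zeta$, the second bound in (4) gives

$$\mathbb E[T\mathbf 1_{\ell\le r}]\le2\Phi\,\delta(1+1/\delta)^2=2\Phi(1+\delta)+2\Phi(1+1/\delta).$$

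Since $T$ does not involve $\pi$, the dependence between $\pi$ and $(X,Y)$ plays no role.

**Step 3: combining the bounds.** Let $A=\mathbb E\,g(X,\pi)$. In both cases, for every $\delta>0$,

$$\mathbb E\,g(Y,\pi)\le(1+\delta)(A+2\Phi)+(1+1/\delta)\,4\Phi.$$

By (2),

$$\sqrt{\mathbb E\,g(Y,\pi)}\le\sqrt A+(\sqrt2+2)\sqrt\Phi\le\sqrt A+\sqrt{12\Phi}.$$

The hypotheses are symmetric in $X$ and $Y$, so the reverse inequality holds too. ∎

### A.3 Proof of Theorem 4.2

Take $f$ and $u$ from the one-dimensional form of Lemma A.1.

**Step 1: constant steps.** With $\delta=1$, inequality (3) reads

$$G(\alpha+h,\pi)\le2G(\alpha,\pi)+\omega(\alpha,h).\tag{5}$$

For points with spacing $h$, the second differences of $f$ telescope. Since $Kh\le1$,

$$\sum_{k<K}\omega(\alpha_k,h)=\big[f(\alpha_K)-f(\alpha_K-h)\big]-\big[f(\alpha_0)-f(\alpha_0-h)\big]+K\beta_0h^2\le Bh.\tag{6}$$

Summing (5) proves (a).

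**Step 2: a speed limit shared by all policies.** Let $\lambda=u''$, a positive measure with $\lambda((a,b))\le6L_0+\beta_0(b-a)$. Its maximal function is

$$\Theta(x)=\sup_{s>0}\frac{\lambda((x-s,x+s))}{2s}.$$

We have $\omega(x,r)=\int_0^r\lambda((x-s,x+s))\,ds\le\Theta(x)r^2$. Combining (3), the first bound in (4), and (2) gives, whenever $\Theta(x)<\infty$,

$$\sqrt{G(y,\pi)}\le\sqrt{G(x,\pi)}+\sqrt{\Theta(x)}\,|y-x|.\tag{7}$$

**Step 3: integrability of the speed limit.** Fix $x\in[0,1]$. Radii $s\ge1$ contribute at most $3L_0+\beta_0\le B$ to $\Theta(x)$. Radii $s<1$ involve only the restriction of $\lambda$ to $(-1,2)$, which has mass at most $3B$.

The Hardy–Littlewood inequality on the line states that the maximal function of a finite measure $\lambda'$ exceeds $v$ on a set of length at most $2\lambda'(\mathbb R)/v$. Hence

$$\big|\{x\in[0,1]:\Theta(x)>v\}\big|\le\min(1,6B/v).$$

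In particular, $\Theta$ is finite almost everywhere, and

$$\int_0^1\sqrt\Theta\le\int_0^\infty\min(1,6B/v^2)\,dv=2\sqrt{6B}<5\sqrt B.$$

**Step 4: the change of time.** The function $G=G(\cdot,\pi)$ is Lipschitz. Squaring (7) and letting $y\to x$ from both sides gives $|G'|\le2\sqrt{G\Theta}$ almost everywhere. So for $\eta>0$, the Lipschitz function $\sqrt{G+\eta}$ has derivative at most $\sqrt\Theta$ in absolute value. Integrating and letting $\eta\to0$ yields

$$\Big|\sqrt{G(b,\pi)}-\sqrt{G(a,\pi)}\Big|\le\int_a^b\sqrt\Theta\qquad(a<b).$$

By Step 3, there is $c_0>0$ with $\int_0^1(\sqrt\Theta+c_0)=5\sqrt B$. Let $\tau$ be the inverse of

$$\alpha\mapsto\frac1{5\sqrt B}\int_0^\alpha(\sqrt\Theta+c_0).$$

This map does not depend on $\pi$, which proves (b).

**Step 5: counting calls.** By induction, each call $\mathtt{Advance}(a,a+h,\pi)$ has $G(a,\pi)\le\varepsilon$. Its interval is dyadic, and no interval occurs twice. If the learner fails on it, then $G(a+h,\pi)>3\varepsilon$, so (5) forces $\omega(a,h)>\varepsilon$.

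Put $N=\sqrt{B/\varepsilon}$. By (6), at most $\min(2^j,N^22^{-j})$ intervals of length $2^{-j}$ can fail. The total number of failures is thus at most

$$\sum_{j\ge0:\,2^j\le N}2^j+\sum_{j\ge0:\,2^j>N}N^22^{-j}\le4N.$$

Each failure creates two further calls. The algorithm therefore stops after at most $1+8N$ calls, and its output comes from a successful call at $\alpha=1$. ∎

### A.4 Proof of the corollaries

**Corollary 4.1.1.** By McCann [17, Theorem 2.2], $\alpha\mapsto\int\nu_\alpha(x)^q\,dx$ is convex for each $q>1$ when the endpoints have densities. Letting $q\to\infty$ gives $\|\nu_\alpha\|_\infty\le\max(\|\mu\|_\infty,\|\nu\|_\infty)$. Since $\nu_\alpha$ is supported in $\mathcal C$, we get $\nu_\alpha\le\kappa\zeta$. Now apply Theorem 4.1 with $p=\infty$ and $w=D\Delta\alpha$. ∎

**Corollary 4.2.1.** Integrating over a coupling gives $|V^\pi(\rho)-V^\pi(\rho')|\le\mathcal W_d(\rho,\rho')$ for all $\pi$. This proves the first claim.

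Let the pieces have lengths $w_j$, with $\sum_jw_j=W$. After rescaling to $[0,1]$, piece $j$ satisfies Assumption 4.2 with $L_0=w_j$ and $\beta_0=0$. The step $\Delta\alpha$ becomes $W\Delta\alpha/w_j$. By Theorem 4.2(a), the steps inside this piece lose at most $6W\Delta\alpha$ in total. At most $J-1$ steps cross a breakpoint, and each loses at most $2W\Delta\alpha$ by the first claim. This gives $8JW\Delta\alpha$.

For the last claim, retime each piece by Theorem 4.2(b), and give it a share of time proportional to $\sqrt{w_j}$. Then $\sqrt{G(\cdot,\pi)}$ is Lipschitz in the new time with constant $\sum_j5\sqrt{6w_j}\le\sqrt{150JW}$. Take $K$ equal steps in that time. ∎

### A.5 Proof of auxiliary results

**Proof of Lemma A.1.** Let $\psi(t)=\int_0^t\min(\beta s,2L)\,ds\le\beta t^2/2$. For $\pi\in\Pi$ and $c\in\mathcal C$, define functions on $\mathbb R^n$ by

$$q_{\pi,c}(v)=V^\pi(c)+\langle\nabla V^\pi(c),v-c\rangle-\psi(|v-c|),\qquad f=\sup_{\pi,c}q_{\pi,c}.$$

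Gradients of $V^\pi$ at distance $s$ differ by at most $\min(\beta s,2L)$. Integrating along segments gives $q_{\pi,c}\le V^\pi$ on $\mathcal C$, with equality at $c$. Hence $f=\sup_\pi V^\pi$ on $\mathcal C$. Each $q_{\pi,c}$ is $3L$-Lipschitz, so $f$ is finite and $3L$-Lipschitz everywhere.

The function $\beta t^2/2-\psi(t)$ is convex and nondecreasing on $[0,\infty)$. So each $q_{\pi,c}+\frac\beta2|\cdot|^2$ is convex, and so is their supremum $u$.

Write $h=y-x$. From $V^\pi(y)\ge q_{\pi,x}(y)$ and $f(z)\ge q_{\pi,x}(z)$, we obtain

$$V^\pi(y)+\delta f(z)\ge(1+\delta)V^\pi(x)-\tfrac\beta2(1+1/\delta)|h|^2,$$

because the gradient terms cancel. Substitute $V^\pi=f-g(\cdot,\pi)$ at $x$ and $y$. The identity

$$|y|^2+\delta|z|^2-(1+\delta)|x|^2=(1+1/\delta)|h|^2$$

then gives (3).

Since $y+\delta z=(1+\delta)x$, subtracting an affine function from $u$ leaves $T$ unchanged. Subtract a supporting affine function at a point $b$. The result $\phi$ satisfies $\phi\ge0$ and $\phi(b)=0$, so

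$$\phi(b+v)\le\phi(b+v)+\phi(b-v)\le\omega(b,|v|).$$

For $b=x$ we have $T=\phi(y)+\delta\phi(z)$, with $|z-x|=|h|/\delta$. For $b=y$ we have $T\le\delta\phi(z)$, with $|z-y|=(1+1/\delta)|h|$. These give the two bounds in (4). ∎

**Proof of Lemma A.2.** We bound the worst direction by a single Gaussian average. Let $Z$ be standard Gaussian in $\mathbb R^n$ and put $\sigma=\sqrt2\,r$. For a unit vector $e$, let $S=\operatorname{sign}\langle Z,e\rangle$. Then $\mathbb E[\sigma Z\mid S]=Sr'e$, where $r'=\sigma\,\mathbb E|Z_1|\ge r$. By Jensen's inequality and monotonicity along rays, for $0\le t\le r$,

$$2\,\mathbb Eu(x+\sigma Z)\ge u(x+r'e)+u(x-r'e)\ge u(x+te)+u(x-te).$$

The left side depends on neither $e$ nor $t$. With $f_s(x)=\mathbb Ef(x+\sqrt sZ)$, it follows that

$$\omega(x,r)\le2\big[\mathbb Eu(x+\sigma Z)-u(x)\big]=2\big[f_{\sigma^2}(x)-f(x)\big]+n\beta\sigma^2.$$

For $s>0$, the function $f_s$ is smooth, with $|\nabla f_s|\le3L$ and Hessian norm at most $3L/\sqrt s$. It solves $\partial_sf_s=\frac12\operatorname{div}\nabla f_s$. The definition of $I$ therefore gives

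$$\frac d{ds}\int(f_s-f)\,d\zeta\le\tfrac32L\,I(\zeta).$$

Also $f_s\to f$ uniformly as $s\to0$. Integrating over $s\in(0,\sigma^2]$ gives $\int\omega(x,r)\,d\zeta\le(3LI(\zeta)+n\beta)\sigma^2$. ∎

**Proof of Proposition 4.1.** (i) Let primes denote derivatives in a unit direction. The vector of state values solves $v=R^\pi+\gamma P^\pi v$, with $\|v\|_\infty\le1$ and $\|(\mathrm{Id}-\gamma P^\pi)^{-1}\|_\infty\le H$. Differentiating once and twice gives

$$\|v'\|_\infty\le H\big[(1-\gamma)a_1+\gamma a_1\big]=a_1H,\qquad\|v''\|_\infty\le H\big[a_2+2a_1\|v'\|_\infty\big]\le a_2H+2a_1^2H^2.$$

Since $V^\pi=\langle p_0,v\rangle$, its first derivative is at most $a_1+a_1H\le L$ in absolute value. Its second derivative is at most $a_2+2a_1^2H+\|v''\|_\infty\le\beta$ in absolute value.

(ii) The derivatives of $\mathbb EV^\pi(c+\sigma Z)$ in a unit direction $e$ are

$$\sigma^{-1}\mathbb E\big[V^\pi(c+\sigma Z)\langle Z,e\rangle\big]\qquad\text{and}\qquad\sigma^{-2}\mathbb E\big[V^\pi(c+\sigma Z)(\langle Z,e\rangle^2-1)\big].$$

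Both expectations lie in $[-1,1]$ because $0\le V^\pi\le1$. ∎

## B Proof of the Lower Bounds

Each example has one state, and $\Pi$ is the set of constant actions. Giving action $z$ the reward $(1-\gamma)V^z(c)$ realizes any prescribed values $V^z(c)\in[0,1]$.

### B.1 Proof of Theorem 5.1

**Step 1: choosing the scale.** Put $a=4/I$ if $3LI\ge n\beta$, and $a=L/(n\beta)$ otherwise. In both cases $w\le L/M\le a$ and $M\le24L/a$. Choose $t\in(0,1]$ with $w=2at^{1+1/p}$. Then

$$\Phi\le2Lat^{1+1/p}\cdot48\,t^{1-1/p}=96\,Lat^2.$$

We will move mass at most $t$ by distance at most $2at$, which ensures $\|X-Y\|_{L^p}\le w$. It then suffices to show that the new mean regret is at least $Lat^2/30$.

**Step 2: the case $3LI\ge n\beta$.** Take two actions with $V^\pm(c)=\frac12(1\pm\tanh(Lc_1))$. They satisfy Assumption 4.1 because $L^2\le\beta$. Let $X$ be uniform on $[-a,0]\times[0,b]^{n-1}$. For large $b$,

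$$I(\rho_k)=2/a+2(n-1)/b\le I.$$

Let $\pi$ be the action "$-$", which is optimal on this box.

Add $2at$ to the first coordinate whenever it is at least $-at$, and otherwise set $Y=X$. A move has probability $t$ and creates regret at least $\tanh(Lat)$. From $L^2\le\beta\le3LI$ we get $La\le12$, so concavity gives $\tanh(Lat)\ge Lat/13$. The mean regret is at least $Lat^2/13$.

**Step 3: the environment in the case $3LI<n\beta$.** Let $r_0=L/\beta=na$, and let $\Lambda$ be a maximal $r_0$-separated subset of $\mathbb R^n$. The actions are the points $z\in\Lambda$, with

$$V^z(c)=Lr_0\exp\big(-|c-z|^2/(2r_0^2)\big).$$

These values are at most $L^2/\beta\le1$. The gradients have norm at most $L$, and the Hessians have norm at most $L/r_0=\beta$.

Action $z$ is optimal on its Voronoi cell $Q_z$. This cell is convex and lies between the balls of radii $r_0/2$ and $r_0$ about $z$. Let $X$ be uniform on the union of the cells with $|z|\le N$, and let $\pi$ be the centre of the cell containing $X$.

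As $N\to\infty$, this union has volume of order $N^n$. Only $O(N^{n-1})$ cells meet its boundary, and their perimeters are uniformly bounded. Hence $I(\rho_k)\le I$ for large $N$.

**Step 4: moving across the cell walls.** Put $\theta=t/n$. Write $X=z+s(b-z)$ with $z=\pi$, $b\in\partial Q_z$ and $s\in(0,1]$. If $s\ge1-\theta$, set $Y=z+(1+\theta)(b-z)$, and otherwise set $Y=X$. A move has length at most $2\theta r_0=2at$. Its probability is $1-(1-\theta)^n\in[t/2,t]$.

The point $b$ is equidistant from $z$ and some other $z'\in\Lambda$, so $2\langle b-z,z'-z\rangle=|z'-z|^2$. After a move,

$$|Y-z|^2-|Y-z'|^2=\theta|z'-z|^2\ge\theta r_0^2,\qquad|Y-z|\le2r_0.$$

Consequently,

$$g(Y,\pi)\ge V^{z'}(Y)-V^z(Y)\ge Lr_0e^{-2}\big(e^{\theta/2}-1\big)\ge\frac{Lat}{2e^2}.$$

The mean regret is at least $Lat^2/(4e^2)\ge Lat^2/30$. ∎

### B.2 Proof of Theorem 5.2

(i) Take actions $z\in[0,1]$ with $V^z(c)=\frac12+L(zc-z^2/2)$. The unique optimal action at $c$ is $z=c$, and $G(c,z)=L(c-z)^2/2$. By Cauchy–Schwarz, the total gap is

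$$\frac L2\sum_k(\alpha_{k+1}-\alpha_k)^2\ge\frac L{2K}.$$

Now let the learner return the exact optimum when the warm start has gap at most $3\varepsilon$, and fail otherwise. The largest available action starts at $0$ and grows by at most $\sqrt{6\varepsilon/L}$ per call. It must reach $1-\sqrt{2\varepsilon/L}$, which takes at least $\sqrt{L/(6\varepsilon)}-1$ calls.

(ii) Some step $[\alpha_k,\alpha_{k+1}]$ has length at least $1/K$. Let $\bar c$ be its midpoint, and take two actions with values $\frac12$ and $\frac12+\frac L2(c-\bar c)$. The first is uniquely optimal at $\alpha_k$, and it loses at least $L/(4K)$ at $\alpha_{k+1}$. ∎
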